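# Least Squares Inference using Countsketched Data with Many Regressors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lee and Ng (2022) showed that a regression on a countsketch of size $m$ can be analyzed as though its errors were homoskedastic, provided that the number of regressors $p$ is fixed. This paper allows $p$ to grow up to any fixed fraction of $m$ below one, and conditions on the data. Under leverage and fourth-moment conditions, the classical $t$ statistic is asymptotically normal with unit variance and an explicit mean determined by the leverage scores. For $n$ observations with balanced leverage and bounded kurtosis, the $t$ test is uniformly valid if and only if $p^3/(n^2\sqrt m)\to0$. When $p$ is proportional to $m$, this means $m=o(n^{4/5})$. If $s$ independent countsketches are added together, normality holds uniformly over all data sets if and only if $s/\sqrt m\to\infty$. Normality is also established for two-stage least squares with many controls.

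## 1 Introduction

A countsketch assigns each of $n$ observations a random sign and adds it to one of $m$ rows chosen at random. Lee and Ng (2022) proved that this operation removes the need for heteroskedasticity-robust standard errors in ordinary and two-stage least squares (OLS and 2SLS). They assume i.i.d. data, $m/n\to0$ and a fixed number $p$ of regressors. Ahfock, Astle and Richardson (2021) condition on the data. They obtain exact inference for Gaussian sketches, and a limit theorem for countsketch with $m$ and $p$ fixed. Zhang, Lee and Dobriban (2023) develop a general framework for data-conditional inference and apply it to dense sketches. The closest result to ours is that of Wang, Zhang and Dobriban (2024), who prove conditional normality for countsketch and sparse sign embeddings as $m\to\infty$, again with $p$ fixed. The dimension is also fixed in the study of sketched ridge regression by Narahara, Kawashima and Kanamori (2026).

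For growing $p$, Dobriban and Liu (2019) compute limiting mean-squared errors of several sketches. Dereziński et al. (2021), Garg, Tan and Dereziński (2024) and Niu et al. (2026) bound the bias of sketches with independent rows. These results do not give the distribution of a test statistic. Countsketch presents further difficulties: its rows are dependent, and it needs order $p^2$ rows to embed an arbitrary $p$-dimensional subspace (Nelson and Nguyen, 2013).

This paper extends the countsketch theorems of Lee and Ng from fixed $p$ to $\limsup p/m<1$ and locates the point at which their conclusion fails. The homoskedastic variance formula remains correct after a degrees-of-freedom adjustment. However, a bias appears that is absent both for fixed $p$ and for Gaussian sketches. Theorem 2.2 gives this bias in closed form. Theorems 3.1 and 3.2 give necessary and sufficient conditions on the dimensions and on the sparsity of the sketch. Theorem 4.2 treats 2SLS. We do not consider $p/m\to1$ or Hadamard sketches.

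We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm and $\|v\|_4^4=\sum_iv_i^4$. The projection on the column space of $X$ is $P_X$, and $\iota_k$ is the $k$-th coordinate vector. The relation $f\lesssim g$ means $f\le Cg$ for a constant $C$. Limits are taken along a sequence of problems in which all dimensions and data may change.

## 2 Sketched Least Squares Estimation with Many Regressors

Let $X\in\mathbb R^{n\times p}$ and $y\in\mathbb R^n$ be nonrandom, with $(X,y)$ of rank $p+1$. Define
$$\hat\beta=(X^TX)^{-1}X^Ty,\qquad \hat e=y-X\hat\beta,\qquad \hat V_0=\|\hat e\|^2(X^TX)^{-1}.$$
A countsketch (CS) is an $m\times n$ matrix $\Pi$ with columns $\pi_i=\varepsilon_i\iota_{k(i)}$. The signs $\varepsilon_i\in\{\pm1\}$ and the rows $k(i)\in\{1,\dots,m\}$ are uniform and mutually independent. Let $\tilde\beta$ be the OLS estimator computed from $(\tilde X,\tilde y)=(\Pi X,\Pi y)$. For a contrast $c\neq0$, the classical statistic is
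$$t=\frac{c^T(\tilde\beta-\hat\beta)}{\tilde s\,\{c^T(\tilde X^T\tilde X)^{-1}c\}^{1/2}},\qquad \tilde s^2=\frac{\|\tilde y-\tilde X\tilde\beta\|^2}{m-p}.$$
We set $t=0$ when it is undefined.

The contrast and the residual determine two orthogonal unit vectors,
$$a=\frac{X(X^TX)^{-1}c}{\|X(X^TX)^{-1}c\|},\qquad r=\frac{\hat e}{\|\hat e\|}.$$
Let $h_i=[P_{(X,y)}]_{ii}$ be the leverage scores of $(X,y)$, and put
$$h=\max_ih_i,\qquad \lambda=\sum_ih_i^2\le h(p+1),\qquad \kappa(v)=\|v\|_4^4+m^{-1}.$$

**Assumption 2.1.**

- (i) $m\to\infty$ and $\limsup p/m<1$.
- (ii) $h\to0$ and $h\lambda=O(\sqrt m)$.
- (iii) $(m+\lambda^2)\,\kappa(a)\,\kappa(r)\to0$.

There is no regression model and no restriction on the condition number of $X$. Parts (i) and (ii) give $\lambda=o(m)$. Hence (iii) holds automatically if $m\le n$ and the sample kurtoses $n\|a\|_4^4$ and $n\|r\|_4^4$ are bounded.

**Theorem 2.2.** *Let Assumption 2.1 hold and define*
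$$b=\frac{\sqrt{m-p}}{m}\Big(\sum_{j=1}^nh_j^2\Big)\Big(\sum_{i=1}^na_ir_ih_i\Big).$$
*Under CS,*
$$\frac{\sqrt{m-p}\;c^T(\tilde\beta-\hat\beta)}{(c^T\hat V_0c)^{1/2}}+b\to_dN(0,1)\qquad\text{and}\qquad t+b\to_dN(0,1).$$
*In particular, $t\to_dN(0,1)$ if and only if $b\to0$. Since $|b|\le h\lambda/\sqrt m$, this is the case whenever $h^2p=o(\sqrt m)$.*

The theorem contains Theorem 2.1(ii) of Lee and Ng (2022). Take i.i.d. data with fixed $p$, finite fourth moments, nonsingular $\mathbb E(X_iX_i^T)$ and positive error variance. By the strong law, $n\lambda$, $n\|a\|_4^4$ and $n\|r\|_4^4$ are almost surely bounded, and $\hat V_0$ converges to their homoskedastic variance $V_0$. Because $h\le\sqrt\lambda$, Assumption 2.1 holds with $b\to0$ whenever $m\to\infty$ and $m=o(n^2)$. Thus $\sqrt m(\tilde\beta-\hat\beta)\to_dN(0,V_0)$.

The proof is in Appendix A, and the idea is as follows. For fixed $p$, one replaces $(\tilde X^T\tilde X)^{-1}$ by $(X^TX)^{-1}$ and is left with a degenerate $U$-statistic. That replacement is invalid when $p$ is proportional to $m$. We keep the random inverse, write the estimation error exactly as a sum over observations, and apply Stein's method by removing one column of $\Pi$ at a time.

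The terms of this sum are not quite centered. Observation $i$ receives an effective weight $\mu/(1+\alpha\mu)$. Here $\alpha$ is roughly proportional to $h_i$, and $1-\mu$ is the leverage of the sketched row in which the observation lands. The leverages of the sketched rows fluctuate, with a variance whose leading term is $(1-p/m)^2\lambda/m$. Since the weight is concave in $\mu$, the fluctuation lowers the relative weight of observations with large $h_i$. This produces $b$.

## 3 The Sketching Bias and the Limits of Classical Inference

### 3.1 Countsketch (CS)

Fix $L\ge3$. Let $\mathcal B$ be the class of problems $(X,y,c)$ with $n$ observations and any number $p'\le p$ of regressors for which
$$h\le L(p'+1)/n,\qquad n\|a\|_4^4\le L,\qquad n\|r\|_4^4\le L.$$
The first condition says that no leverage score exceeds $L$ times the average.

**Theorem 3.1.** *Suppose that $m\to\infty$, $m/n\to0$ and $\limsup p/m<1$. Let $\theta_n=p^3/(n^2\sqrt m)$.*

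- *(i) If $\theta_n\to0$, then $\sup_{\mathcal B}\sup_x|\mathbb P(t\le x)-\Phi(x)|\to0$.*
- *(ii) If $\theta_n\not\to0$, the supremum over $\mathcal B$ of the rejection probability of the two-sided $t$ test has limit superior above the nominal level. If $\theta_n\to\infty$, this supremum tends to one.*

When $p$ is proportional to $m$, the condition $m/n\to0$ of the fixed-$p$ theory must therefore be strengthened to exactly $m/n^{4/5}\to0$. The counterexample in (ii) has orthogonal regressors and no outliers.

### 3.2 Sums of Countsketches

Let $\mathrm{CS}(s)$ denote $\Pi=s^{-1/2}(\Pi_1+\dots+\Pi_s)$, where the $\Pi_j$ are independent countsketches. This matrix has at most $s$ nonzero entries per column. Applying it is the same as applying one countsketch to $s$ stacked copies of $s^{-1/2}(X,y)$.

Stacking leaves $\hat\beta$ and $\hat V_0$ unchanged. It divides each of $h$, $\lambda$, $\|a\|_4^4$ and $\|r\|_4^4$ by $s$, and it divides $b$ by $s^2$. Theorem 2.2 therefore holds for $\mathrm{CS}(s)$ after these substitutions.

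**Theorem 3.2.** *Suppose that $m\to\infty$ and $\limsup p/m<1$, and let $\Pi$ be $\mathrm{CS}(s)$.*

- *(i) $\sup_x|\mathbb P(t\le x)-\Phi(x)|\to0$ uniformly over all problems $(X,y,c)$ with at most $p$ regressors if and only if $s/\sqrt m\to\infty$.*
- *(ii) If $\|a\|_4^4+\|r\|_4^4=O(1/m)$, $s\to\infty$ and $p=o(s^2\sqrt m)$, then $t\to_dN(0,1)$ whatever the leverage scores. In particular, $s/m^{1/4}\to\infty$ suffices.*

The necessity in (i) is an elementary argument about overlapping columns. Price, Song and Woodruff (2017) use column overlaps in a related way to rule out coordinatewise guarantees for sparse sketches.

## 4 Two-Stage Least Squares

Partition the regressors as $X=(X_1,X_2)$ and the instruments as $Z=(Z_1,X_2)$, both of full column rank. The numbers $p_1\le q_1$ of columns of $X_1$ and $Z_1$ are fixed, while the number of controls $X_2$ may grow. An exogenous regressor of interest can be placed in both $X_1$ and $Z_1$. In this section,
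$$\hat\beta=(X^TP_ZX)^{-1}X^TP_Zy,\qquad \hat e=y-X\hat\beta\neq0,\qquad \hat W_0=\|\hat e\|^2(X^TP_ZX)^{-1}.$$
The estimator $\tilde\beta$ is 2SLS on the sketched data, and $\tilde s^2=\|\tilde y-\tilde X\tilde\beta\|^2/(m-p)$. Write $M_2=I-P_{X_2}$.

**Assumption 4.1.**

- (i) Assumption 2.1(i)–(ii) holds for the leverage scores of $(Z,X_1,y)$, with $h\lambda=o(\sqrt m)$.
- (ii) The $p_1$ canonical correlations between $M_2X_1$ and $M_2Z_1$ are bounded away from zero.
- (iii) $m\|P_Z\hat e\|^2=O(\|\hat e\|^2)$.
- (iv) Assumption 2.1(iii) holds with $r$ the unit vector along $(I-P_Z)\hat e$, uniformly over unit vectors $a$ in the column space of $M_2Z_1$.

Part (ii) is instrument relevance. Part (iii) says that the full-sample Sargan statistic is $O(n/m)$, which is automatic under exact identification.

**Theorem 4.2.** *Let Assumption 4.1 hold, and let $c\ne0$ involve only the coefficients of $X_1$. Under CS,*
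$$\frac{\sqrt{m-p}\;c^T(\tilde\beta-\hat\beta)}{(c^T\hat W_0c)^{1/2}}\to_dN(0,1),\qquad \frac{c^T(\tilde\beta-\hat\beta)}{\tilde s\,\{c^T(\tilde X^TP_{\tilde Z}\tilde X)^{-1}c\}^{1/2}}\to_dN(0,1).$$

In the i.i.d. setting of Lee and Ng (2022), take $X_2$ to be empty. Assumption 4.1 then holds in probability, because $Z^T\hat e=O_p(\sqrt n)$ and $m/n\to0$. Passing to almost surely convergent subsequences recovers their 2SLS theorem for countsketch.

## 5 Practical Inference

The statistics above are those of a conventional regression on the sketch with homoskedastic standard errors. The divisor $m-p$ in $\tilde s^2$ is needed: using $m$ inflates $t$ by the factor $(1-p/m)^{-1/2}$.

For a population coefficient $\beta_0$, the same OLS limits hold with $\beta_0$ in place of $\hat\beta$ if the assumptions hold almost surely and $\sqrt m\,c^T(\hat\beta-\beta_0)/(c^T\hat V_0c)^{1/2}\to_p0$. The observations need not be independent or identically distributed.

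Under $\mathrm{CS}(s)$, the shift in the $t$ statistic is at most $h^2(p+1)/(s^2\sqrt m)$. An upper bound on leverage therefore guides the choice of $s$. Doubling $s$ divides the shift by four and leaves the size of the sketched regression unchanged.

## A Appendix: Proofs for OLS

Let $U$ be an $n\times d$ matrix with orthonormal columns and rows $u_i^T$, and let $h_i=\|u_i\|^2$. Zero rows are discarded. Put $\rho=1-d/m$ and $A=\Pi U=\sum_i\pi_iu_i^T$. Lemmas A.2–A.6 assume that
$$m\to\infty,\qquad\liminf\rho>0,\qquad h\to0,\qquad h\lambda=O(\sqrt m),$$
and that $m$ is large. Note that $\sum_ih_i=d\le m$ and $\lambda/m\le h$.

A quantity is *negligible* if it is $O(m^{-j})$ for every $j$. Expectation over $\pi_i$ alone is denoted by $\mathbb E_i$. We regard $\mathbb R^m$ and $\mathbb R^d$ as the two orthogonal summands of $\mathbb R^{m+d}$, and set
$$\mathcal H(A)=\begin{pmatrix}I&A\\A^T&0\end{pmatrix}.$$
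Its eigenvalues are $1$ and $(1\pm\sqrt{1+4\sigma^2})/2$, where $\sigma$ runs over the singular values of $A$.

We first state the known results that are used.

**Lemma A.1.**

*(a) (Efron–Stein; Burkholder, 1973.) Suppose that $F$ is a function of the independent $\pi_i$, and that $F-\delta_i$ does not depend on $\pi_i$. Then $\operatorname{Var}F\le\sum_i\mathbb E\delta_i^2$ and, for $j\ge2$,*
$$\mathbb E|F-\mathbb EF|^j\le C_j\Big\{\mathbb E\Big(\sum_i\mathbb E_i\delta_i^2\Big)^{j/2}+\sum_i\mathbb E|\delta_i|^j\Big\}.$$

*(b) (Tropp, 2012.) If the $Y_i$ are independent positive semidefinite $d\times d$ matrices with $\|Y_i\|\le\ell$ and $\|\sum\mathbb EY_i\|\le\mu\le x$, then $\mathbb P(\|\sum Y_i\|\ge x)\le d(e\mu/x)^{x/\ell}$.*

*(c) (Brailovskaya and van Handel, 2024, spectrum universality.) Let $Y=Y_0+\sum_{i\ge1} Y_i$ be a sum of self-adjoint $N\times N$ matrices. Suppose that $Y_0$ is fixed and the other terms are independent, centered and of norm at most $\ell$. Put*
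$$\sigma^2=\|\mathbb E(Y-Y_0)^2\|,\qquad \sigma_*^2=\sup_{\|v\|=\|w\|=1}\mathbb E|\langle v,(Y-Y_0)w\rangle|^2.$$
*With probability at least $1-Ne^{-x}$, the spectrum of $Y$ and that of a Gaussian matrix with the same mean and covariance are within Hausdorff distance $C(\sigma_*x^{1/2}+\ell^{1/3}\sigma^{2/3}x^{2/3}+\ell x)$.*

*(d) (Davidson and Szarek, 2001.) For $N\ge d$, all singular values of an $N\times d$ standard Gaussian matrix are within $\sqrt d+x$ of $\sqrt N$ with probability at least $1-2e^{-x^2/2}$.*

*(e) (Stein, 1986.) If $\mathbb E[T_n\phi(T_n)-\phi'(T_n)]\to0$ for every $\phi$ with $\phi,\phi',\phi''$ bounded, then $T_n\to_dN(0,1)$.*

To obtain the form stated in (a), note that the Doob martingale of $F$ has differences $\mathbb E[\delta_i-\mathbb E_i\delta_i\mid\mathcal F_i]$, where $\mathcal F_i=\sigma(\pi_1,\dots,\pi_i)$. Apply the Burkholder–Rosenthal inequality. Then apply the convexity inequality $\|\sum\mathbb E[Y_i\mid\mathcal F_{i-1}]\|_{L^{j/2}}\le C_j\|\sum Y_i\|_{L^{j/2}}$ to $Y_i=\mathbb E_i\delta_i^2\ge0$.

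### A.1 Invertibility

Let $L_k=\sum_{i:k(i)=k}h_i$.

**Lemma A.2.** *For some constant $\sigma_0>0$, the event $\Omega=\{\sigma_{\min}(A)\ge3\sigma_0,\ \max_kL_k\le4\}$ fails with negligible probability.*

The use of Lemma A.1(c) for sparse embeddings follows Chenakkod et al. (2024). Since $h$ may vanish arbitrarily slowly here, the rows of large leverage need a separate argument.

*Proof.* Call $i$ heavy if $h_i>m^{-1/12}$, and light otherwise. Since $\sum h_i^3\le h\lambda\lesssim\sqrt m$, the number of heavy indices is $n_H\lesssim m^{3/4}$. Each probabilistic assertion below holds outside an event of negligible probability.

By the scalar case of Lemma A.1(b), the light part of $L_k$ exceeds $3$ with probability at most $(e/3)^{3m^{1/12}}$. The heavy part exceeds $1$ with probability at most $(Cm^{-1/4})^{1/h}$. Hence $\max_kL_k\le4$.

Split $A=A_H+A_L$ into heavy and light parts, and let $U_L$ consist of the light rows. Fix $0<c_0<1-\limsup\sqrt{d/m}$ and $\eta=(c_0/48)^2$. For a unit vector $v$, write $l=\|U_Lv\|$.

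*Heavy rows.* Given the earlier assignments, a heavy index shares its row with an earlier heavy index with probability at most $n_H/m$. The set of such indices is therefore stochastically dominated by an independent Bernoulli$(n_H/m)$ sample. By Lemma A.1(b), the sum of $u_iu_i^T$ over this set has norm at most $\eta/2$, except with probability $d(Cm^{-1/4})^{\eta/(2h)}$. The same holds with the order of the indices reversed. Keeping only the rows that contain exactly one heavy index gives
$$\|A_Hv\|^2\ge1-l^2-\eta\qquad\text{for all unit }v.$$

*Light rows.* Let $U'$ be any fixed matrix with $d$ orthonormal columns and squared row norms $O(m^{-1/12})$. Let $A'$ consist of $m-o(m)$ prescribed rows of a countsketch of $U'$. The entries of $A'$ are uncorrelated with variance $1/m$. Apply Lemma A.1(c) to $\mathcal H(A')$, with $\sigma\le1$, $\sigma_*\le2m^{-1/2}$, $\ell\lesssim m^{-1/24}$ and $x=\log^2m$. Comparing the nonpositive eigenvalues and using Lemma A.1(d), all singular values of $A'$ lie in $[c_0,3]$.

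Let $U_+$ consist of $m$ stacked copies of $\sqrt{\eta/m}\,I_d$, and sketch these rows independently. The preceding paragraph applies to
$$U'=\eta^{-1/2}U_+\qquad\text{and}\qquad U'=\begin{pmatrix}U_L\\U_+\end{pmatrix}(U_L^TU_L+\eta I)^{-1/2}.$$
Condition on the heavy assignments, and let $J$ be the set of rows with no heavy index. Subtracting the sketch of $U_+$ gives, for all unit $v$,
$$\|A_Lv\|\le3l+6\sqrt\eta,\qquad\|(A_Lv)_J\|\ge c_0l-3\sqrt\eta.$$
Therefore $\|Av\|\ge\max\{c_0l-3\sqrt\eta,\ 1-4l-7\sqrt\eta\}$. The first term is at least $c_0/16$ if $l\ge1/8$, and the second is at least $c_0/16$ otherwise. ∎

### A.2 Removing one observation

Let $A_i=A-\pi_iu_i^T$, and define
$$\Omega_i=\Big\{\sigma_{\min}(A_i)\ge2\sigma_0,\ \max_k\sum_{j\ne i:\,k(j)=k}h_j\le4\Big\}.$$
This event does not depend on $\pi_i$. Moreover, $\Omega\subset\Omega_i\subset\{\sigma_{\min}(A)\ge\sigma_0,\ \max_kL_k\le5\}$.

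Choose a constant $\tau>0$ such that $\mathcal H(A)$ has no eigenvalue in $(-\tau,\tau)$ when $\sigma_{\min}(A)\ge\sigma_0$. With $f(x)=x/\max(x^2,\tau^2)$, put $R=f(\mathcal H(A))$ and $R_i=f(\mathcal H(A_i))$. A Lipschitz function of a symmetric matrix is Lipschitz in the Frobenius norm, so always
$$\|R\|+\|R_i\|\lesssim1,\qquad\|R-R_i\|_F\lesssim\sqrt{h_i}.\tag{1}$$

Denote the diagonal blocks of $R$ by $M$ and $-K$, and those of $R_i$ by $M_i$ and $-K_i$. On $\Omega_i$, both $R$ and $R_i$ are true inverses. In that case $K=(A^TA)^{-1}$, $M=I-P_A$ and the upper right block of $R$ is $AK$, and likewise for $R_i$.

The law of $A$ is invariant under signed row permutations. Hence $\mathbb ER$ is block diagonal, and $\mathbb EM=\rho'I$ with $\rho'-\rho$ negligible. Put
$$S=\sum_k(M_{kk}-\rho)^2,\qquad S_i=\sum_k([M_i]_{kk}-\rho)^2.$$

The index $i$ is suppressed in the following symbols. On $\Omega_i$, for $v\in\mathbb R^{m+d}$, set
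$$\alpha=u_i^TK_iu_i,\quad\gamma=\pi_i^TR_iu_i,\quad\mu=\pi_i^TM_i\pi_i,\quad\nu=\mu-\rho,\quad x_v=-u_i^TR_iv,\quad z_v=\pi_i^TR_iv.$$
Off $\Omega_i$, set all six to zero. Also put $D=(1+\gamma)^2+\alpha\mu$, $\hat x_v=-u_i^TRv$ and $\hat z_v=\pi_i^TRv$.

For fixed $v$, the quantities $\alpha$ and $x_v$ do not depend on $\pi_i$. Under $\pi_i\mapsto-\pi_i$, the quantities $\gamma$ and $z_v$ are odd and $\mu$ is even. On $\Omega_i$, for a fixed unit vector $v$,
$$\begin{gathered}0\le\alpha\lesssim h_i,\quad|\gamma|+|x_v|\lesssim\sqrt{h_i},\quad|z_v|\lesssim1,\quad0\le\mu\le1,\\ \mathbb E_iz_v^2\lesssim1/m,\quad\mathbb E_i\gamma^2\lesssim h_i/m,\quad\mathbb E_i\nu=0,\quad\mathbb E_i\nu^2=S_i/m.\end{gathered}\tag{2}$$
In particular, $D=1+O(\sqrt h)$.

On $\Omega_i$, the Woodbury formula for the update $\pi_iu_i^T+u_i\pi_i^T$ gives
$$v^T(R-R_i)w=\frac{\mu x_vx_w+(1+\gamma)(x_vz_w+z_vx_w)-\alpha z_vz_w}{D}.\tag{3}$$
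Taking $w=u_i$ and $w=\pi_i$ yields
$$\hat x_v=\frac{(1+\gamma)x_v-\alpha z_v}{D},\qquad\hat z_v=\frac{(1+\gamma)z_v+\mu x_v}{D},\qquad x_v=(1+\gamma)\hat x_v+\alpha\hat z_v.\tag{4}$$

Define
$$N_v'=\sum_j(u_j^TRv)^4,\qquad N_v''=\sum_k(\iota_k^TRv)^4,\qquad N_v=N_v'+N_v''.$$
For a fixed unit vector $v$,
$$\sum_i1_{\Omega_i}(x_v-\hat x_v)^2\lesssim h,\quad\sum_ix_v^2\lesssim1,\quad\sum_ix_v^4\lesssim N_v'+hN_v'',\quad\mathbb E_iz_v^4\lesssim N_v/m.\tag{5}$$
The first three bounds follow from the last identity in (4), together with $\sum_i\hat x_v^2\lesssim1$ and $\sum_ih_i|\hat z_v|^j=\sum_kL_k|\iota_k^TRv|^j$. For the fourth, on $\Omega_i$ we have $m\mathbb E_iz_v^4=\sum_k(\iota_k^TR_iv)^4$. The vector $(R_i-R)v=R_i(\pi_iu_i^T+u_i\pi_i^T)Rv$ has norm $\lesssim|\hat x_v|+|\hat z_v|\lesssim N_v^{1/4}$, which gives the bound.

Finally, let
$$\delta_i(v,w)=v^T(R-R_i)w-\frac{\rho\,x_vx_w}{1+\alpha\rho}.$$
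Then $v^TRw-\delta_i(v,w)$ does not depend on $\pi_i$. By (3), on $\Omega_i$,
$$|\delta_i(v,w)-x_vz_w-z_vx_w|\lesssim(|\nu|+|\gamma|)|x_vx_w|+\sqrt h\,(|x_vz_w|+|z_vx_w|)+h_i|z_vz_w|.\tag{6}$$

Off $\Omega_i$, (1) gives $|\delta_i(v,w)|\lesssim\sqrt{h_i}\|v\|\|w\|$. Recall that $\sum h_i\le m$ and $\Omega_i^c\subset\Omega^c$. The indices for which $\Omega_i$ fails thus contribute at most $Cm\|v\|^j\|w\|^j1_{\Omega^c}$ to $\sum_i\mathbb E_i|\delta_i|^j$ for $j\ge2$, however large $n$ is. These contributions have negligible moments and are omitted below.

### A.3 Moment estimates

**Lemma A.3.** *Uniformly over unit vectors $v,w\in\mathbb R^{m+d}$, we have $\operatorname{Var}(v^TRw)\lesssim h+1/m$ and*
$$\sum_k\mathbb E|\iota_k^T(R-\mathbb ER)v|^4\lesssim\Theta_v,\qquad\sum_j\mathbb E|u_j^T(R-\mathbb ER)v|^4\lesssim h\Theta_v,$$
*where $\Theta_v:=1/m+\mathbb EN_v'+h\mathbb EN_v''\lesssim h+1/m$.*

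*Proof.* The bound on $\Theta_v$ follows from $N_v'\lesssim h$ and $N_v''\lesssim1$. For unit $v$ and any fixed $w$, (2), (5) and (6) give
$$\sum_i\mathbb E_i\delta_i(v,w)^2\lesssim\frac{\|w\|^2}{m}+\sum_ix_v^2x_w^2+\sum_ih_i^2\,\mathbb E_i(z_v^2z_w^2).\tag{7}$$
For unit $w$ this is $\lesssim1/m+h+\lambda/m$, which proves the variance bound.

Now let $w$ run through one of two families: $\{\iota_k\}$ with $\omega=1$, or $\{u_j\}$ with $\omega=h$. In both cases,
$$\|w\|^2\le\omega,\qquad\sum_w\|w\|^2\le m,\qquad\sum_wx_w^2\lesssim h_i,\qquad\sum_wz_w^2\lesssim1.$$
Square the three terms of (7) and sum over $w$. The first gives at most $\omega/m$. By the Cauchy–Schwarz inequality and (5), the other two give at most
$$\sum_w\Big(\sum_ix_w^2\Big)\Big(\sum_ix_v^4x_w^2\Big)\lesssim\omega h\sum_ix_v^4$$
and
$$\sum_w\Big(\sum_ih_i^2\mathbb E_iz_w^2\Big)\Big(\sum_ih_i^2\mathbb E_i(z_v^4z_w^2)\Big)\lesssim\omega(\lambda/m)^2N_v.$$
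Also $\sum_wx_w^4\lesssim\omega h_i^2$ and $\sum_wz_w^4\lesssim\omega$. Hence (6) gives
$$\sum_w\sum_i\mathbb E\delta_i(v,w)^4\lesssim\omega\sum_i\mathbb E(x_v^4+h_i^2z_v^4)\lesssim\omega\Theta_v.$$
Lemma A.1(a) with $j=4$ completes the proof. ∎

For a unit vector $v\in\mathbb R^d$, let $\xi_i=\hat z_v-\rho\hat x_v$. For every unit vector $w\in\mathbb R^d$,
$$\sum_i(u_i^Tw)\,\xi_i=(Aw)^TRv-\rho\,w^TKv=w^T(I-\rho K)v\qquad\text{on }\Omega.\tag{8}$$
The first equality holds everywhere, and $\mathbb E\|Aw\|^2=1$. The error in (8) off $\Omega$ is therefore negligible in $L^1$.

By (1), $\xi_i=\pi_i^TR_iv+O(\sqrt{h_i})$. Thus $|\xi_i|\lesssim1$ and $|\mathbb E_i\xi_i|\lesssim\sqrt{h_i}$ everywhere. It follows that the indices for which $\Omega_i$ fails again make negligible contributions to the weighted sums below.

**Lemma A.4.** *On $\Omega_i$,*
$$\mathbb E_i\xi_i=-\frac{\alpha S_ix_v}{m}\{1+O(h)\}+O\Big(\frac{|x_v|+h_i}{m}\Big).\tag{9}$$
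*Moreover, $\|I-\rho\,\mathbb EK\|\lesssim h\,\mathbb ES/m+m^{-1/2}$. Uniformly over $i$ and unit vectors $v,w\in\mathbb R^d$,*
$$\mathbb E(v^TKw-v^Tw/\rho)^2\to0,\qquad\mathbb E(\alpha/h_i-1/\rho)^2\to0.\tag{10}$$

*Proof.* By (4),
$$\xi_i=\frac{1+\gamma+\alpha\rho}{D}\,z_v+\frac{\nu-\rho\gamma}{D}\,x_v.\tag{11}$$
The coefficient of $z_v$ equals $(1+\alpha\rho)/(1+\alpha\mu)-\gamma+O(\sqrt{h_i}|\gamma|)$. Its first term is even, and so contributes nothing to $\mathbb E_i\xi_i$. For the other two terms, $\mathbb E_i(\gamma z_v)=x_v/m$ and $\sqrt{h_i}\,\mathbb E_i|\gamma z_v|\lesssim h_i/m$.

Averaged over the sign of $\pi_i$, the coefficient of $x_v$ equals $\nu/(1+\alpha\mu)+O(\gamma^2)$. Since $\mathbb E_i\nu=0$,
$$\mathbb E_i\frac{\nu}{1+\alpha\mu}=-\alpha\,\mathbb E_i\frac{\nu^2}{(1+\alpha\mu)(1+\alpha\rho)}=-\frac{\alpha S_i}{m}\{1+O(h)\}.$$
This proves (9).

Next write $x_k,z_k$ for $x_{\iota_k},z_{\iota_k}$, and put $\nu_k=[M_i]_{kk}-\rho$. We have
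$$S-S_i=2\sum_k\nu_k[M-M_i]_{kk}+\sum_k[M-M_i]_{kk}^2.$$
By (1) and (3), $|S-S_i|\lesssim h_i+|\sum_k\nu_kx_kz_k|$ on $\Omega_i$. The last sum equals $\pi_i^TR_ig$, where $g=\sum_k\nu_kx_k\iota_k$ does not depend on $\pi_i$ and $\|g\|^2\lesssim h_i$. Hence, on $\Omega_i$,
$$|S-S_i|\lesssim1,\qquad\mathbb E_i(S-S_i)^2\lesssim h_i^2+h_i/m.\tag{12}$$

Take expectations in (8) and use (9) and (12). Since $\sum_i|u_i^Tw||x_v|\lesssim1$ and $\sum_i|u_i^Tw|h_i\le\sqrt\lambda\le\sqrt m$, the bound on $\mathbb EK$ follows. This bound is $o(1)$ because $S\lesssim m$. Lemma A.3 now gives the first part of (10). The second part follows from the first and (1), on taking $v=w=u_i/\|u_i\|$. ∎

The next lemma computes the dispersion of the sketched leverage scores, which determines the bias.

**Lemma A.5.** *We have $\mathbb E|S-\rho^2\lambda|=o(\lambda+\sqrt m)$, and $\mathbb P\{S>2(\lambda+\sqrt m)\}$ is negligible. Uniformly over unit vectors $v\in\mathbb R^d$, $\mathbb EN_v\lesssim\kappa(Uv)$.*

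*Proof.* We show that $M_{kk}$ fluctuates like $-\rho L_k$. Put
$$\delta_{ik}=[M-M_i]_{kk}+\rho h_i1\{k=k(i)\},$$
so that $M_{kk}+\rho L_k-\delta_{ik}$ does not depend on $\pi_i$. On $\Omega_i$ we have $z_{k(i)}^2=\mu^2$, and (3) gives
$$\sum_k\delta_{ik}^2\lesssim\sum_kx_k^4+\sum_kx_k^2z_k^2+h_i^2\sum_{k\ne k(i)}z_k^4+(\alpha\mu^2/D-\rho h_i)^2.$$
The second sum has expectation $O(h_i/m)$.

For the other terms, Lemma A.3 and (1) give $\sum_k\mathbb E|\iota_k^T(R_i-\mathbb ER)v|^4=o(1)$, uniformly in $i$ and unit $v$. Taking $v=u_i/\|u_i\|$ shows that $\mathbb E\sum_kx_k^4=o(h_i^2)$. Taking $v=\iota_l$ and averaging over $l$ shows that
$$\mathbb E\nu^4+\mathbb E\sum_{k\ne k(i)}z_k^4=o(1),$$
because $k(i)$ is independent of $R_i$. Together with (10), these bounds yield $\mathbb E\sum_k\delta_{ik}^2\le o(h_i^2)+O(h_i/m)$ uniformly in $i$. By Lemma A.1(a),
$$\sum_k\operatorname{Var}(M_{kk}+\rho L_k)\le o(\lambda)+O(1).$$
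Now $\sum_k\operatorname{Var}L_k=(1-1/m)\lambda$, and $\mathbb ES-\sum_k\operatorname{Var}M_{kk}$ is negligible. The triangle inequality in $L^2$ gives $\sqrt{\mathbb ES}=\rho\sqrt\lambda+o(\sqrt\lambda)+O(1)$. Thus $\mathbb ES=\rho^2\lambda+o(\lambda+\sqrt m)$.

Next apply Lemma A.1(a) to $S$. Use (12) on $\Omega_i$, and $|S-S_i|\lesssim\sqrt{mh_i}$ off $\Omega_i$. This gives $\mathbb E|S-\mathbb ES|^j\le C_j(1+\lambda)^{j/2}$ for every $j\ge2$. Since $\sqrt{1+\lambda}\lesssim m^{-1/4}(\lambda+\sqrt m)$, the first two assertions follow.

Lemma A.4 and $h\lambda\lesssim\sqrt m$ now give $\|\mathbb EK-I/\rho\|\lesssim m^{-1/2}$. For unit $v\in\mathbb R^d$, it follows that $\sum_j(u_j^T\mathbb ERv)^4\lesssim\kappa(Uv)$, while $\iota_k^T\mathbb ERv=0$. By Lemma A.3,
$$\mathbb EN_v'\lesssim\kappa(Uv)+h\Theta_v,\qquad\mathbb EN_v''\lesssim\Theta_v.$$
Hence $\Theta_v\lesssim\kappa(Uv)+h\Theta_v$. Since $h\to0$, we get $\Theta_v\lesssim\kappa(Uv)$, and the last assertion follows. ∎

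### A.4 The central limit theorem

**Lemma A.6.** *Let $v,w\in\mathbb R^d$ be orthogonal unit vectors such that $a=Uv$ and $r=Uw$ satisfy Assumption 2.1(iii). Put*
$$T=-\sqrt m\,v^TKw,\qquad B=m^{-1/2}\lambda\sum_ia_ir_ih_i.$$
*Then $\rho^{3/2}T+\rho^{1/2}B\to_dN(0,1)$.*

*Proof.* By (8), up to an error that is negligible in $L^1$,
$$\rho T=\sqrt m\sum_ir_i\mathbb E_i\xi_i+\sum_iY_i,\qquad Y_i:=\sqrt m\,r_i(\xi_i-\mathbb E_i\xi_i).$$

*Step 1: the drift.* We have $\sum_i|r_i|\alpha|x_v|\lesssim h$ and $h(\lambda+\sqrt m)/\sqrt m=O(1)$. Therefore (9), (12) and Lemma A.5 give
$$\sqrt m\sum_ir_i\mathbb E_i\xi_i=-\frac{\rho^2\lambda}{\sqrt m}\sum_ir_i\alpha x_v+o(1)\qquad\text{in }L^1.$$
In the last sum, replace $\alpha$ by $h_i/\rho$, and then $x_v$ by $\hat x_v$. By Cauchy–Schwarz, (10) and (5), each replacement costs $o(h)$ in $L^1$. The result is $\rho^{-1}g^TKv$, where $g=\sum_ir_ih_iu_i$ has norm at most $h$. By (10), this equals $\rho^{-2}\sum_ia_ir_ih_i+o(h)$ in $L^1$. Thus
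$$\sqrt m\sum_ir_i\mathbb E_i\xi_i=-B+o(1)\qquad\text{in }L^1.\tag{13}$$

*Step 2: linearizing the increments.* Put $\Delta_i=\sqrt m\,\delta_i(v,w)$. Then $T_i=T-\Delta_i$ does not depend on $\pi_i$. Let
$$Y_i'=\sqrt m\,r_iz_v,\qquad\Delta_i'=\sqrt m\,(x_vz_w+z_vx_w).$$
By (2) and (5), $\sum_i\mathbb E(Y_i'^2+\Delta_i'^2)\lesssim1$.

On $\Omega_i$, (11) gives $|\xi_i-z_v|\lesssim\sqrt h|z_v|+(|\nu|+|\gamma|)|x_v|$. Also, (2) and (12) give $m\mathbb E_i(\nu^2+\gamma^2)\lesssim S+1$. Using $\mathbb E_iz_v=0$, (5) and (6), we obtain, up to negligible terms,
$$\sum_i\mathbb E(Y_i-Y_i')^2\lesssim h+\|r\|_4^2\,\mathbb E[(S+1)N_v^{1/2}],$$
$$\sum_i\mathbb E(\Delta_i-\Delta_i')^2\lesssim h+\mathbb E[(S+1+\lambda)(N_vN_w)^{1/2}].$$
By Lemma A.5, both right sides are $\lesssim h+(\lambda+\sqrt m)\sqrt{\kappa(a)\kappa(r)}$, which tends to zero. The same lemma and (5) give
$$\sum_i\mathbb EY_i'^4\lesssim m\,\kappa(a)\kappa(r)\to0.$$

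*Step 3: Stein's identity.* Let $\phi,\phi',\phi''$ be bounded by a fixed constant. All errors below are uniform over such $\phi$. Since $\mathbb E[Y_i\phi(T_i)]=0$, Step 2 and Cauchy–Schwarz give
$$\sum_i\mathbb E[Y_i\phi(T)]=\sum_i\mathbb E\big[Y_i'\{\phi(T_i+\Delta_i')-\phi(T_i)\}\big]+o(1).$$
The expression in braces is $\Delta_i'\phi'(T_i)+O(|\Delta_i'|^{3/2})$. By Hölder's inequality, the total remainder is
$$\lesssim\Big(\sum_i\mathbb EY_i'^4\Big)^{1/4}\Big(\sum_i\mathbb E\Delta_i'^2\Big)^{3/4}\to0.$$
On $\Omega_i$, we have $m\mathbb E_i(z_vz_w)=v^TK_iw$ and $m\mathbb E_iz_v^2=v^TK_iv$. The main term is therefore
$$\sum_i\mathbb E\big[r_i\,(x_v\,v^TK_iw+x_w\,v^TK_iv)\,\phi'(T_i)\big].$$
Replace $T_i$ by $T$, then $K_i$ by $K$, and then $x$ by $\hat x$. Each replacement costs $O(\sqrt h)$ plus a negligible term. The first uses $|r_i|\le\sqrt h$, (5) and $\sum_i\mathbb E\Delta_i^2\lesssim1$. The other two use (1) and (5). By (10), what remains is
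$$\mathbb E\big[\{(v^TKw)^2+(v^TKv)(w^TKw)\}\phi'(T)\big]=\rho^{-2}\mathbb E\phi'(T)+o(1).$$
Combining this with (13) gives
$$\mathbb E[(\rho T+B)\phi(T)]=\rho^{-2}\mathbb E\phi'(T)+o(1).$$
After an affine change of variable, Lemma A.1(e) applies to $\rho^{3/2}T+\rho^{1/2}B$. ∎

*Proof of Theorem 2.2.* Take $U=(U_X,r)$, where $U_X$ is an orthonormal basis for the columns of $X$. Then $d=p+1$. Put $v=U^Ta$ and $w=U^Tr$, and write $K_{vw}=v^TKw$, and similarly $K_{vv}$ and $K_{ww}$. On $\Omega$, partitioned inversion of $A^TA$ gives
$$\frac{c^T(\tilde\beta-\hat\beta)}{(c^T\hat V_0c)^{1/2}}=-\frac{K_{vw}}{K_{ww}},\qquad\frac{(m-p)\tilde s^2}{\|\hat e\|^2}=\frac1{K_{ww}},\qquad\frac{c^T(\tilde X^T\tilde X)^{-1}c}{c^T(X^TX)^{-1}c}=K_{vv}-\frac{K_{vw}^2}{K_{ww}}.$$
By (10), both statistics in the theorem, before $b$ is added, equal $\rho^{3/2}T\{1+o_p(1)\}$. Also $|B|\le h\lambda/\sqrt m=O(1)$ and $b=\rho^{1/2}B+o(1)$. Lemma A.6 gives the result. ∎

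*Proof of Theorem 3.1.* Consider any sequence of problems in $\mathcal B$. We have $h\to0$, $\lambda=o(m)$ and $\kappa(a)+\kappa(r)\lesssim1/m$, so Assumption 2.1(iii) holds. Moreover, $h\lambda\le L^2(p'+1)^3/n^2$. If $\theta_n\to0$, Theorem 2.2 applies with $b\to0$. Since the sequence is arbitrary, (i) follows.

For (ii), suppose that $\theta_n\ge\theta>0$ along a subsequence. Set
$$p'=\lfloor(\theta n^2\sqrt m)^{1/3}\rfloor\le p,\qquad N=2\lfloor n/2\rfloor,\qquad g=\lfloor N/(4p')\rfloor.$$
Both $p'$ and $g$ diverge. If $n$ is odd, let the last observation be zero. Define the first $N$ observations as follows.

- The first regressor equals one, and $c$ selects its coefficient.
- The outcome equals $1$ on the first half of these observations and $-1$ on the second half.
- The other $p'-1$ regressors have disjoint supports within the first half. Each has $g$ entries equal to $1$ and $g$ entries equal to $-1$.

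The columns of $(X,y)$ are orthogonal. Hence $h_i=2/N+1/(2g)$ on the supports of the last $p'-1$ regressors, and $h_i=2/N$ for the remaining $i\le N$. It follows that
$$\|a\|_4^4=\|r\|_4^4=\frac1N,\qquad h\sim\frac{2p'}n,\qquad\lambda\sim\frac{2p'^2}n,\qquad\sum_ia_ir_ih_i=\frac{p'-1}N.$$
The problem eventually belongs to $\mathcal B$ and satisfies Assumption 2.1, with $b=2\theta\sqrt{1-p'/m}+o(1)$. This is bounded away from zero, so the two-sided test overrejects by Theorem 2.2. If $\theta_n\to\infty$, the construction applies along the whole sequence for every $\theta$. Letting $\theta\to\infty$ shows that the largest rejection probability tends to one. ∎

*Proof of Theorem 3.2.* For any data, the stacked problem has $h\le1/s$, $\lambda\le(p+1)/s$ and $\kappa(a),\kappa(r)\le1/s+1/m$. If $s/\sqrt m\to\infty$, Assumption 2.1 holds with $b\to0$ along every sequence of problems. This proves sufficiency in (i).

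Under the conditions of (ii), the stacked problem has $h\to0$, $h\lambda=o(\sqrt m)$, $\lambda=o(m)$ and $\kappa(a)\kappa(r)\lesssim m^{-2}$. Theorem 2.2 again applies with $b\to0$.

For necessity in (i), suppose that $s=O(\sqrt m)$ along a subsequence. Take one regressor $X=\iota_1$, and let $y=\iota_2$. The first two columns of $\Pi$ have disjoint supports with probability at least $(1-s/m)^s$, which is bounded away from zero. On that event $t=0$. The law of $t$ thus has an atom that does not vanish. ∎

## B Appendix: Proofs for 2SLS

*Proof of Theorem 4.2.* Let $F$ be an orthonormal basis for the column space of $M_2(Z_1,X_1,y)$. It has a bounded number of columns. The normal equations give $X_2^T\hat e=0$, so $\hat e$ belongs to this space. For vectors or matrices with columns in this space, put
$$\langle f,g\rangle=\frac m{m-p}\,f^T\Pi^T(I-P_{\Pi X_2})\Pi g.$$
Apply Appendix A with $U=(U_2,F)$, where $U_2$ is an orthonormal basis for the columns of $X_2$. On $\Omega$, the matrix $F^T\Pi^T(I-P_{\Pi X_2})\Pi F$ is the inverse of the corresponding diagonal block of $K$. Since $d-p$ is bounded, (10) gives
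$$\langle F,F\rangle=I+o_p(1).\tag{14}$$

By rescaling and reparametrizing, we may assume that $\|\hat e\|=1$, that $G=M_2X_1$ has orthonormal columns, and that $\|c\|=1$. Let $Q$ be an orthonormal basis for the columns of $M_2Z_1$, and define
$$\Gamma=Q^TG,\qquad\Lambda=\langle Q,Q\rangle,\qquad\tilde\Gamma=\Lambda^{-1}\langle Q,G\rangle,\qquad\zeta=\Lambda^{-1}\langle Q,r\rangle.$$
The singular values of $\Gamma$ are the canonical correlations in Assumption 4.1(ii). By (14), $\Lambda=I+o_p(1)$ and $\tilde\Gamma=\Gamma+o_p(1)$.

We have $\hat e=QQ^T\hat e+\|(I-P_Z)\hat e\|\,r$. Partialling out $\Pi X_2$ therefore gives, for the coefficients of $X_1$,
$$\tilde\beta_1-\hat\beta_1=(\tilde\Gamma^T\Lambda\tilde\Gamma)^{-1}\tilde\Gamma^T\Lambda\,\big\{Q^T\hat e+\|(I-P_Z)\hat e\|\,\zeta\big\}.$$
The normal equations give $\Gamma^TQ^T\hat e=0$, and Assumption 4.1(iii) gives $\|Q^T\hat e\|=O(m^{-1/2})$. Hence the first term in braces contributes $o_p(m^{-1/2})$, and $\|(I-P_Z)\hat e\|\to1$.

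The vector $\zeta$ is the coefficient of $Q$ in the sketched OLS regression of $r$ on $(Q,X_2)$. The full-sample coefficients of that regression are zero, and its leverage scores are at most those of $U$. Theorem 2.2 applies with $b\to0$, so the Cramér–Wold device gives $\sqrt{m-p}\,\zeta\to_dN(0,I_{q_1})$. Consequently,
$$\sqrt{m-p}\,(\tilde\beta_1-\hat\beta_1)=(\Gamma^T\Gamma)^{-1}\Gamma^T\sqrt{m-p}\,\zeta+o_p(1).$$
The $X_1$ block of $\hat W_0$ is $(\Gamma^T\Gamma)^{-1}$, which proves the first assertion.

The sketched residual is $(I-P_{\Pi X_2})\Pi\{\hat e-G(\tilde\beta_1-\hat\beta_1)\}$. By (14), $m\tilde s^2\to_p1$. The $X_1$ block of $(\tilde X^TP_{\tilde Z}\tilde X)^{-1}$ is $\frac m{m-p}(\tilde\Gamma^T\Lambda\tilde\Gamma)^{-1}$. The estimated variance of $\tilde\beta_1$ is therefore $(m-p)^{-1}\{(\Gamma^T\Gamma)^{-1}+o_p(1)\}$, and the second assertion follows. ∎
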